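\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dt}{\delta t}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hG}{\widehat G}
\newcommand{\hth}{\widehat\theta}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\logit}{logit}

\title{Information-Geometric Optimization with Finite Samples:\\
Consistency of Trajectories for Arbitrary Objective Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
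\maketitle

\begin{abstract}
We bound the distance between an information-geometric optimization (IGO)
algorithm and the IGO flow, for a finite sample size $N$ and step size $\dt$,
uniformly over all measurable objective functions. This strengthens the
consistency theorem of Ollivier, Arnold, Auger and Hansen, which concerns a
single update and gives no rate.

For a single update of $p$ parameters, with a bounded and discontinuous
selection scheme, the worst-case error is of exact order $N^{-1/4}+\sqrt{p/N}$.
For whole trajectories, the difficulty is that the IGO vector field need not be
Lipschitz. We prove that under truncation selection it is Lipschitz on average
along its own trajectories. Hence the flow is unique and the algorithm follows
it. For Gaussian distributions with full covariance matrix, the error up to time
$T$ is at most $e^{C(T+1)}(\dt+\ln N/\sqrt N+\sqrt{p\,\dt/N})$ with $C$ an
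absolute constant, and the term $\ln N/\sqrt N$ is optimal. With a small enough
step size, the required sample size is therefore independent of the dimension.
Similar bounds hold for other regular families and for unbounded logarithmic
weights.

No other bounded discontinuous selection scheme behaves in this way. For each of
them the flow can be non-unique, and with Gaussians the worst-case number of
evaluations needed to follow it is doubly exponential in $T$.
\end{abstract}

\section{Introduction}

A black-box optimizer can learn about an objective function $f:X\to\R$ only by
evaluating it. Many such optimizers keep a probability distribution $P_\theta$
on $X$, draw $N$ points from it, and move $\theta$ towards the points with the
best ranks. \citet{igo} showed that several of these methods, including PBIL,
the rank-$\mu$ CMA-ES and the cross-entropy method, are discretizations of one
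differential equation, the \emph{IGO flow}. The flow is determined by $f$, by
the family $(P_\theta)$, and by a \emph{selection scheme} $w$ that turns ranks
into weights. Its definition requires no regularity of $f$.

The algorithms are tied to the flow by the consistency theorem
\citep[Theorem~6]{igo}: if $w$ is bounded and the score of $P_\theta$ is square
integrable, one update from a fixed $\theta$ converges almost surely, as
$N\to\infty$, to one Euler step of the flow. The authors point out that their
proof yields no sample size that would keep the algorithm near the flow with
high probability.

Later work has approached this question from three sides. First, the flow has
been studied for particular families. \citet{aah12} prove existence and
uniqueness for isotropic Gaussians when $w$ is Lipschitz. They also observe that
the mean update with $N$ samples is an IGO field whose selection scheme is a
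Bernstein polynomial, and they indicate that stochastic approximation
\citep{borkar} then applies for fixed $N$. Related asymptotic analyses exist for
the cross-entropy method \citep{huhu}, and \citet{aah22} use the mean field to
prove geometric convergence of a step-size adaptive evolution strategy.

Second, finite step sizes have been treated for an infinite population. This
gives quantile improvement \citep{ao13,gce} and convergence results on convex
quadratic functions \citep{ka26}.

Third, there are statistical results. An IGO update is a linear combination of
concomitants of order statistics, for which laws of large numbers and central
limit theorems are known \citep{yang,gz,dg}. \citet[Appendix~D.5]{funing} obtain
the rate $N^{-1/2}$, up to logarithms, for cross-entropy updates of a Gaussian
mean under a quadratic cost. \citet{malo} turn a bound on the mean-field
approximation error into a finite-population guarantee; that bound is an input
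of their theorem, and hard thresholds are treated in smoothed form.

To our knowledge, these works do not control the trajectory of a finite-sample
algorithm for a general $f$ under truncation selection, $w(u)=\1_{u\leq q}$,
which is the basic example of the theory. A rate for one update is not enough.
The errors must also propagate in a controlled way, and for discontinuous $w$
the IGO field need not be Lipschitz, even for Gaussians. It is not clear a priori
that the flow is unique.

We first find the worst-case error of one update (Theorem~\ref{thm:step}). Our
main result (Theorem~\ref{thm:main}) then gives uniqueness of the flow and a
non-asymptotic bound for whole trajectories, for every measurable $f$. It covers
truncation selection and a class of continuous, possibly unbounded schemes. For
Gaussians it provides a sample size that is explicit up to one absolute constant
and independent of $f$ and of the dimension (Corollary~\ref{cor:size}). The
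dependence on $N$ is optimal (Proposition~\ref{prop:sharp}). Finally, the
conclusion of the main theorem is false for every other bounded scheme with a
jump (Theorem~\ref{thm:neg}).

The main new ingredient is a Lipschitz estimate for the time integral of the
field (Proposition~\ref{prop:stab}). The principle that an irregular field can
be well posed when trajectories sweep across its irregularities is known from
other settings \citep{bressan,cg}. Here the sweeping comes from quantile
improvement \citep[Proposition~7]{igo}, and its speed may be arbitrarily small.

\bigskip

In Section~\ref{sec:setting} we recall the IGO flow and algorithms and state our
assumptions. In Section~\ref{sec:cons} we give the consistency results. In
Section~\ref{sec:neg} we treat the remaining discontinuous schemes.
Appendix~\ref{sec:disc} discusses the limits of the results, and
Appendix~\ref{sec:proofs} contains all proofs.

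\section{Description of the Setting}
\label{sec:setting}

The letters $C$ and $c$ denote positive constants whose values may change from
line to line. In upper bounds they are absolute. In lower bounds they may depend
on $w$.

\subsection{The IGO Flow and IGO Algorithms}

Let $f:X\to\R$ be a measurable function to be minimized. Let $(P_\theta)$ be a
family of densities on $X$ with respect to a measure $\dd x$, indexed by an open
set $\Theta\subset\R^p$. We always assume that the score
$\partial_\theta\ln P_\theta$ is square integrable and that the Fisher matrix
$I(\theta)$ is invertible. We write
\[
\norm v_\theta^2=v^{\mathsf T}I(\theta)v,\qquad
g_\theta(x)=I(\theta)^{-1}\partial_\theta\ln P_\theta(x)
\]
for the Fisher norm and for the natural gradient of the log-likelihood. The
derivative with respect to $\theta$ in a direction $v$ is denoted $\partial_v$.

To handle ties, attach to $x$ an independent variable $\xi$, uniform on $[0,1]$.
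We still write $P_\theta$ and $\E_\theta$ for the law of $z=(x,\xi)$ and its
expectation. The \emph{level}
\[
U_\theta(z)=P_\theta\big(f<f(x)\big)+\xi\,P_\theta\big(f=f(x)\big)
\]
is uniform on $[0,1]$ under $P_\theta$. A \emph{selection scheme} is a
non-increasing, square integrable function $w:(0,1)\to\R$. The average of
$w(U_\theta(x,\xi))$ over $\xi$ is the weight $W_\theta^f(x)$ of \citet{igo}, so
the next definition agrees with theirs.

\begin{defi}[IGO flow and algorithm]
The IGO flow consists of the solutions, for $t\geq0$, of
\begin{equation}\label{eq:flow}
\frac{\dd\theta^t}{\dd t}=G(\theta^t),\qquad
G(\theta)=\E_\theta[w(U_\theta)\,g_\theta].
\end{equation}
The IGO algorithm with sample size $N\geq2$ and step size $\dt>0$ is
\[
\hth_{k+1}=\hth_k+\dt\,\hG(\hth_k),\qquad
\hG(\theta)=\frac1N\sum_{i=1}^N a_i\,g_\theta(x_{i:N}),\qquad
a_i=w\Big(\frac{i-1/2}{N}\Big).
\]
Here $x_{1:N},\dots,x_{N:N}$ are $N$ fresh independent samples of $P_\theta$,
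sorted by increasing value of $f$. In case of ties, $\hG$ is averaged over all
admissible orderings.
\end{defi}

We start the algorithm at $\hth_0=\theta^0$ and measure its error up to time $T$
by
\[
D_T=\min\Big(1,\max_{k\dt\leq T}d_k\Big),\qquad
d_k=\norm{\hth_k-\theta^{k\dt}}_{\theta^{k\dt}}.
\]
We set $D_T=1$ if the algorithm has left $\Theta$ by time $T$.

\subsection{Two Classes of Selection Schemes}

Multiplying $w$ by a positive constant only rescales time, so we may normalize
it.

\begin{defi}
A selection scheme $w$ is a \emph{truncation scheme} if $|w|\leq1$ and, for some
$q\in(0,1)$, it is constant on $(0,q)$ and on $(q,1)$. It is
\emph{logit-Lipschitz} if $|w(1/2)|\leq1$ and
$|w(u)-w(u')|\leq|\logit u-\logit u'|$ for all $u,u'$, where
$\logit u=\ln\frac{u}{1-u}$.
\end{defi}

Up to a constant factor, the second class contains all Lipschitz schemes. It
also contains two unbounded schemes used in evolution strategies. One is
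$\max(0,-\ln 2u)$, the large-population profile of the default CMA-ES weights
\citep{hk}. The other is minus the Gaussian quantile function \citep{arnold}.

\subsection{Regular Families of Distributions}

For trajectories we need some smoothness in $\theta$. No assumption will be made
on $f$.

\begin{defi}[Regularity]
The family is \emph{regular} if $P_\theta(x)$ is positive and $C^2$ in $\theta$
for each $x$, the map $\theta\mapsto\psi_\theta=\sqrt{P_\theta}$ is $C^2$ with
values in $L^2(\dd x)$, and the fourth moment of the score is locally bounded.

A number $L\geq1$ is a \emph{regularity constant} at $\theta_0$ if every
$\theta$ with $\norm{\theta-\theta_0}_{\theta_0}\leq1/L$ belongs to $\Theta$ and
satisfies, for all $u,v\in\R^p$,
\begin{equation}\label{eq:reg}
\norm{\partial_u\partial_v\psi_\theta}_{L^2(\dd x)}\leq
L\norm u_\theta\norm v_\theta,\qquad
\norm{\partial_v\ln P_\theta}_{L^4(P_\theta)}\leq L\norm v_\theta .
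\end{equation}
\end{defi}

In a regular family, the points of any compact subset of $\Theta$ share a
regularity constant. Minimal exponential families are regular in the interior of
their domain, in any smooth parametrization. For the two standard examples the
constant does not depend on the dimension. Throughout, \emph{the Gaussian
family} means all non-degenerate $\NN(m,\Sigma)$ on $\R^d$, parametrized by
$\theta=(m,\Sigma)$. Its IGO algorithm is the rank-$\mu$ CMA-ES with equal
learning rates.

\begin{prop}\label{prop:const}
For the Gaussian family, $L=6$ is a regularity constant at every point. For
Bernoulli measures on $\{0,1\}^d$ parametrized by their means,
$L=C/\sqrt\kappa$ is a regularity constant at every point of
$[\kappa,1-\kappa]^d$.
\end{prop}

\section{Consistency of Sampling at Finite Sample Size}
\label{sec:cons}

\subsection{A Single Update}

Let $U_{1:N}<\dots<U_{N:N}$ be the order statistics of $N$ independent uniform
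variables. The two quantities
\[
B_N=\max_i|a_i|,\qquad
\rho_N^2=\frac1N\sum_{i=1}^N\E\big(a_i-w(U_{i:N})\big)^2
\]
depend only on $w$ and $N$. The following result does not require a regular
family.

\begin{thm}[Error of one update]\label{thm:step}
For every selection scheme, every $f$ and every $\theta$,
\begin{equation}\label{eq:step}
\big(\E\norm{\hG(\theta)-G(\theta)}_\theta^2\big)^{1/2}
\leq\rho_N+7B_N\sqrt{p/N},\qquad
\norm{\E\hG(\theta)-G(\theta)}_\theta\leq\rho_N .
\end{equation}
If $|w|\leq1$ then $\rho_N\leq2N^{-1/4}$. If $w$ is logit-Lipschitz then
$\rho_N\leq C\sqrt{\ln N/N}$ and $B_N\leq1+\ln 2N$.

Conversely, let $w$ be bounded with a jump in $(0,1)$. For all $N\geq N_0(w)$
and all $p$ there are an exponential family, a function $f$ and a point $\theta$
for which the root mean square error in \eqref{eq:step} is at least
$c\,(N^{-1/4}+\sqrt{p/N})$.
\end{thm}

The proof, in Appendix~\ref{pf:step}, starts from the classical comparison of
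ranks with uniform variables \citep{hajek}. Note that the bound on the bias does
not involve $p$. Only the fluctuations do, and these average out over many small
steps.

\subsection{Whole Trajectories}

\begin{thm}[Consistency of trajectories]\label{thm:main}
Let the family be regular, and let $w$ be a truncation scheme or a
logit-Lipschitz scheme. For every measurable $f$ and every $\theta^0$,
equation~\eqref{eq:flow} has a unique maximal solution.

Suppose this solution is defined on $[0,T]$ and that $L$ is a regularity
constant at each $\theta^t$, $t\leq T$. Then for all $N\geq2$ and $\dt>0$,
\begin{equation}\label{eq:main}
\E D_T^2\leq e^{CL(T+1)}\Big(\dt^2+b_N^2+B_N^2\,\frac{p\,\dt}{N}\Big),
\end{equation}
where $b_N=N^{-3/8}$ for truncation schemes and $b_N=\sqrt{\ln N/N}$ for
logit-Lipschitz schemes.

For the Gaussian family the solution is defined for all $t\geq0$, one can take
$L=6$, and for truncation schemes one can take $b_N=\ln N/\sqrt N$.
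\end{thm}

The three terms in \eqref{eq:main} come from time discretization, from the bias
of the ranks, and from sampling noise. They are amplified by a factor
exponential in $T$, just as for a Lipschitz vector field. The proof, in
Appendix~\ref{pf:main}, rests on the following substitute for Lipschitz
continuity.

\begin{prop}[Lipschitz continuity on average]\label{prop:stab}
Let the family and $w$ be as in Theorem~\ref{thm:main}. Let $L$ be a regularity
constant at $\theta_0$, and set
\begin{equation}\label{eq:ball}
|v|=\norm v_{\theta_0},\qquad \B=\{\theta:|\theta-\theta_0|\leq1/(8L)\}.
\end{equation}
Let $\tau\leq1/(2L)$, let $(\theta^s)_{0\leq s\leq\tau}$ be a solution of
\eqref{eq:flow} in $\B$, and let $(\eta^s)_{0\leq s\leq\tau}$ be any piecewise
continuous path in $\B$. Then
\[
\Big|\int_0^\tau\big(G(\eta^s)-G(\theta^s)\big)\,\dd s\Big|
\leq C\sqrt{L\tau}\,\sup_{s\leq\tau}|\eta^s-\theta^s| .
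\]
\end{prop}

The mechanism for truncation is as follows. Suppose the flow has speed $\gamma$.
Perturbing $\theta$ by $\eps$ changes the selected set by a mass of order
$\eps\gamma$, and this can change $G$ by much more than $\eps$. But the
selection threshold crosses a mass $\gamma^2$ per unit time. Errors made at
times more than about $\eps/\gamma$ apart therefore live on disjoint sets and
are orthogonal in $L^2$. The squared norm of their sum is of order
$\tau\cdot\eps\gamma\cdot\eps/\gamma=\tau\eps^2$, whatever the value of $\gamma$.
The full proof is in Appendix~\ref{pf:stab}.

\subsection{The Sample Size for Gaussian Distributions}

Markov's inequality applied to \eqref{eq:main} gives a sample size of the kind
left open by \citet[Section~3.1]{igo}.

\begin{cor}[Sample size]\label{cor:size}
Consider the Gaussian family with a truncation scheme. Given $T$ and
$\eps,\alpha\in(0,1)$, let $R=e^{C(T+1)}/(\alpha\eps^2)$. If
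\[
N\geq R\ln^2R\qquad\text{and}\qquad
\dt\leq\min\Big(\frac1{\sqrt R},\frac{N}{Rp}\Big),
\]
then for every $f$ and every $\theta^0$ we have $D_T\leq\eps$ with probability
at least $1-\alpha$.
\end{cor}

Thus $N$ may be much smaller than $p=d(d+3)/2$. The dimension enters only
through a step size proportional to $N/p$, which is also how the rank-$\mu$
learning rate of CMA-ES scales \citep{hk}. With the smallest $N$ and the largest
$\dt$ allowed, the number $NT/\dt$ of calls to $f$ is linear in $p$ and simply
exponential in $T$.

The term $\ln N/\sqrt N$ cannot be improved, not even by removing the logarithm.

\begin{prop}[Optimality in $N$]\label{prop:sharp}
Consider the Gaussian family in any dimension, started at $\NN(0,\Id)$, with
$w(u)=\1_{u\leq q}$ and $0<q<1$. There is a function $f$ such that, for all
large enough $N$,
\[
\lim_{\dt\to0}\Pr\big(D_1\geq c\ln N/\sqrt N\big)=1 .
\]
\end{prop}

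\section{Other Discontinuous Selection Schemes}
\label{sec:neg}

Every bounded selection scheme is, up to scaling, a mixture of truncation
schemes, and $G$ is linear in $w$. One might therefore expect
Theorem~\ref{thm:main} to hold for all of them. It already fails for
$w(u)=\frac12(\1_{u\leq1/4}+\1_{u\leq1/2})$. The reason is that the pulls of
different parts of $w$ can cancel. A threshold then stands still, while
remaining sensitive at first order to perturbations of $\theta$.

\begin{thm}[Instability beyond truncation]\label{thm:neg}
Let $w$ be a selection scheme with $|w|\leq1$ that has a jump in $(0,1)$ and is
not a truncation scheme.
\begin{itemize}
\item[(a)] There are a regular one-parameter family and a function $f$ for which
\eqref{eq:flow} has two different solutions with the same initial point.
\item[(b)] Consider the Gaussian family in any dimension, started at
$\NN(0,\Id)$. There are $c,\eps_0,T_0>0$, depending only on $w$, with the
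following property. If $T\geq T_0$, $\dt\leq1$, and $\Pr(D_T>\eps_0)\leq1/4$ for
every measurable $f$, then
\[
NT/\dt\geq\exp(e^{cT}).
\]
\item[(c)] For the Gaussian family, the solution of \eqref{eq:flow} is unique
and global for every $f$, and
\[
\E D_T^2\leq C\Big(\dt^2+\frac{\ln^2N}{N}+\frac{p\,\dt}{N}\Big)^{\exp(-C(T+1))}.
\]
This part holds for every selection scheme with $|w|\leq1$.
\end{itemize}
\end{thm}

The proof is in Appendices~\ref{pf:main} and~\ref{pf:neg}. The example in (a)
satisfies the hypotheses of the original consistency theorem, and no algorithm
can approach both solutions. So consistency of single updates does not imply
consistency of trajectories.

By (c), a number $p\exp(e^{O(T)})$ of evaluations is enough for a fixed
accuracy, so the double exponential in (b) is the true order. Exponents that
decay exponentially in time are a known feature of log-Lipschitz vector fields
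\citep{bc}. Part (b) shows that IGO realizes this worst case.

\section{Summary and Conclusion}

Our results can be summarized as follows.
\begin{itemize}
\item One IGO update with a bounded discontinuous scheme has worst-case error of
order $N^{-1/4}+\sqrt{p/N}$ (Theorem~\ref{thm:step}).
\item For truncation schemes and logit-Lipschitz schemes, the IGO flow of a
regular family is unique for every measurable $f$, and the algorithm follows it
with the error \eqref{eq:main}. For Gaussians the required sample size depends
neither on $f$ nor on the dimension.
\item Among bounded schemes with a jump, this holds only for truncation. For the
others, following the Gaussian flow up to time $T$ has a worst-case cost doubly
exponential in $T$ (Theorem~\ref{thm:neg}).
\end{itemize}
For the usual selection schemes, the flow is thus a quantitative model of the
algorithm on bounded time intervals, with no assumption on the objective
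function.

\appendix

\section{Further Discussion}
\label{sec:disc}

We have not computed the absolute constant in \eqref{eq:main}, and we do not
claim that Corollary~\ref{cor:size} is numerically useful at customary
population sizes. The bounds grow with $T$, so they do not by themselves give
convergence as $T\to\infty$. The dependence on the confidence level is
polynomial because only second moments are used.

For trajectories we prove optimality only of the term $\ln N/\sqrt N$, for
Gaussians with truncation, and of the double exponential in
Theorem~\ref{thm:neg}. The objective functions in these lower bounds are
discontinuous and built for the purpose; better bounds may hold for restricted
classes of functions. Finally, for bounded continuous schemes that are not
multiples of logit-Lipschitz ones, our only result on trajectories is
Theorem~\ref{thm:neg}(c).

\section{Proofs}
\label{sec:proofs}

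Three elementary facts are used throughout.

First, order the points $z=(x,\xi)$ lexicographically by $(f(x),\xi)$, and let
$V_z$ be the set of points below or equal to $z$. Then
$U_\theta(z)=P_\theta(V_z)$. The sets $V_z$ and $\{U_\theta\leq u\}$ are lower
sets for one total preorder that does not depend on $\theta$, so \emph{any two
of them are nested}. In particular $V_z$ and $\{U_\theta\leq U_\theta(z)\}$,
which have the same probability, differ by a $P_\theta$-null set.

Second, $\langle g_\theta,v\rangle_\theta=\partial_v\ln P_\theta$ has second
moment $\norm v_\theta^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bessel}
\norm{\E_\theta[\phi\,g_\theta]}_\theta^2\leq\E_\theta\phi^2
\quad\text{for all }\phi\in L^2(P_\theta),\qquad
\E_\theta\norm{g_\theta}_\theta^2=p .
\end{equation}

Third, let $|w|\leq1$ and extend $w$ to $\R$ by its limits at $0$ and $1$. If
$U$ is uniform and $|U'-U|\leq\eps$ on an event $A$, then
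\begin{equation}\label{eq:shift}
\E\big[|w(U')-w(U)|\1_A\big]\leq
\int_\R\big(w(u-\eps)-w(u+\eps)\big)\dd u\leq4\eps .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:const} (Regularity Constants)}

We use the identity
$\partial_v^2\psi=\psi\,(\frac12\partial_v^2\ln P+\frac14(\partial_v\ln P)^2)$.
By polarization it suffices to check the first inequality of \eqref{eq:reg} for
$u=v$.

For Gaussians, affine maps of $\R^d$ act affinely and transitively on
$(m,\Sigma)$ and preserve all the norms involved. So we may work at $(0,\Id)$.
For $v=(a,A)$ we have $\norm v_\theta^2=|a|^2+\frac12\tr A^2$ and
\[
\partial_v\ln P=a\cdot x+\tfrac12(x^{\mathsf T}Ax-\tr A),\qquad
\partial_v^2\ln P=-|a+Ax|^2+\tfrac12\tr A^2 .
\]
Gaussian hypercontractivity \citep[Chapter~5]{janson} states that
$\norm Q_{L^\lambda}\leq(\lambda-1)^{k/2}\norm Q_{L^2}$ for $\lambda\geq2$ and
any polynomial $Q$ of degree at most $k$. Hence
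\begin{equation}\label{eq:hyper}
\norm{\partial_v\ln P}_{L^\lambda}\leq(\lambda-1)\norm v_\theta .
\end{equation}
Applied to each coordinate of $a+Ax$, it bounds the $L^2$ norm of $|a+Ax|^2$ by
$3(|a|^2+\tr A^2)\leq6\norm v_\theta^2$. So
$\norm{\partial_v^2\psi}_{L^2}\leq(\frac72+\frac94)\norm v_\theta^2
\leq6\norm v_\theta^2$. Finally, $\norm v_\theta\leq1/6$ implies that $\Id+A$ is
positive definite.

For Bernoulli measures and $L\geq2/\sqrt\kappa$, the ellipsoid of radius $1/L$
lies in $[\kappa/2,1-\kappa/2]^d$. There the standardized bits $Y_i$ satisfy
$\E Y_i^4\leq2/\kappa$. We have $\partial_v\ln P=\sum c_iY_i$ and
$\partial_v^2\ln P=-\sum c_i^2Y_i^2$, with $\sum c_i^2=\norm v_\theta^2$. So the
$L^2$ norms of $(\partial_v\ln P)^2$ and $\partial_v^2\ln P$ are both at most
$\sqrt{3+2/\kappa}\,\norm v_\theta^2$. \qed

\medskip
We record a consequence for Gaussians. If $|\phi|\leq2$ and $\lambda\geq2$,
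H\"older's inequality and \eqref{eq:hyper} give
\begin{equation}\label{eq:gauss}
\norm{\E_\theta[\phi\,g_\theta]}_\theta
\leq2\lambda\,(\E_\theta|\phi|)^{1-1/\lambda}
\leq2e\lambda\,\big(\E_\theta|\phi|+e^{-\lambda}\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:step} (Error of One Update)}
\label{pf:step}

We drop $\theta$ from the notation. Let $z_1,\dots,z_N$ be the sample,
$U_i=U(z_i)$, $g_i=g(x_i)$, and let $R_i$ be the rank of $U_i$. Then $\hG$ is
the conditional expectation of $\widetilde G=\frac1N\sum a_{R_i}g_i$ given
$x_1,\dots,x_N$. By Jensen's inequality it suffices to prove \eqref{eq:step} for
$\widetilde G$.

\paragraph{Bias.}
Following \citet{aah12}, let $w_N(u)=\E\,a_{1+K}$, where $K$ is binomial with
parameters $N-1$ and $u$. This is a non-increasing polynomial bounded by $B_N$,
and $\E[a_{R_1}\mid z_1]=w_N(U_1)$. Therefore
\begin{equation}\label{eq:bias}
\E\hG-G=\E[(w_N-w)(U)\,g].
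\end{equation}
Put $\Delta_i=a_{R_i}-w_N(U_i)$ and $s^2=\E\Delta_1^2$. By orthogonality,
\[
\rho_N^2=\E(a_{R_1}-w(U_1))^2=s^2+\norm{w_N-w}_2^2 .
\]
By \eqref{eq:bessel}, the bias has norm at most $\norm{w_N-w}_2\leq\rho_N$.

\paragraph{Variance.}
Write
\[
\widetilde G-\E\widetilde G=\frac1N\sum_i\big(w_N(U_i)g_i-\E\widetilde G\big)
+\frac1N\sum_i\Delta_ig_i .
\]
The first average has independent centered terms, so its root mean square norm
is at most $B_N\sqrt{p/N}$. The second has mean square norm at most
\begin{equation}\label{eq:second}
\frac{4B_N^2p}{N}+\frac{N-1}{N}\,\E[\Delta_1\Delta_2\langle g_1,g_2\rangle].
\end{equation}
Condition on $z_3,\dots,z_N$ and define
\[
n(u)=\#\{i\geq3:U_i<u\},\quad
\Delta(u)=a_{1+n(u)}-w_N(u),\quad
\chi(u)=a_{1+n(u)}-a_{2+n(u)}\geq0 .
\]
Then $\Delta_1=\Delta(U_1)-\chi(U_1)\1_{U_2<U_1}$, and symmetrically for
$\Delta_2$. Hence
\[
\Delta_1\Delta_2=\Delta(U_1)\Delta(U_2)
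-\Delta(U_1)\chi(U_2)\1_{U_1<U_2}-\Delta(U_2)\chi(U_1)\1_{U_2<U_1}.
\]
Multiply by $\langle g_1,g_2\rangle$ and integrate over $z_1,z_2$. The first
term gives $\norm{\E[\Delta(U)g]}^2\leq\norm\Delta_2^2$. In the second, integrate
over $z_1$ first and use \eqref{eq:bessel}; the result is at most
$\norm\Delta_2\,\E[\chi(U)\norm g]\leq\norm\Delta_2\norm\chi_2\sqrt p$ in
absolute value. The third is symmetric. So the conditional expectation is at most
$(\norm\Delta_2+\sqrt p\,\norm\chi_2)^2$.

Now remove the conditioning. Since $n(U_1)$ is uniform on $\{0,\dots,N-2\}$ and
$(a_i)$ is monotone,
\[
\E\norm\chi_2^2=\frac1{N-1}\sum_{i<N}(a_i-a_{i+1})^2\leq\frac{4B_N^2}{N-1}.
\]
Since $|\Delta(U_1)-\Delta_1|\leq\chi(U_1)$, we also have
$(\E\norm\Delta_2^2)^{1/2}\leq s+2B_N/\sqrt{N-1}$. So the last term of
\eqref{eq:second} is at most $(s+4B_N\sqrt{p/N})^2$. Altogether,
\[
\E\norm{\widetilde G-G}^2\leq\norm{w_N-w}_2^2+\big(s+7B_N\sqrt{p/N}\big)^2
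\leq\big(\rho_N+7B_N\sqrt{p/N}\big)^2 .
\]

\paragraph{Bounds on $\rho_N$.}
Suppose $w$ is the indicator of $(0,q)$ or $(0,q]$. Then
$\sum_i|a_i-w(U_{i:N})|$ is the distance between a binomial $(N,q)$ variable and
a number within $1/2$ of $Nq$. Its mean is at most
$(\sqrt N+1)/2\leq\sqrt N$. If $|w|\leq1$, write
$w=-1+\int_{-1}^1\1_{w>y}\,\dd y$ to obtain
\begin{equation}\label{eq:L1}
\norm{w_N-w}_1\leq\E|a_{R_1}-w(U_1)|\leq2N^{-1/2}.
\end{equation}
Hence $\rho_N^2\leq4N^{-1/2}$.

Suppose $w$ is logit-Lipschitz. The variable $\logit U_{i:N}$ has the law of
$\ln Y_i-\ln Y'_{N+1-i}$, where $Y_k$ and $Y'_k$ are independent Gamma variables
of shape $k$. Also
$\logit\frac{i-1/2}N=\ln(i-\frac12)-\ln(N+1-i-\frac12)$. The variable $\ln Y_k$
has mean $\ln(k-\frac12)+O(1/k)$ and variance $\sum_{j\geq k}j^{-2}\leq2/k$.
Hence $\rho_N^2\leq\frac CN\sum_{k\leq N}\frac1k$. The bound on $B_N$ follows
from $|w|\leq1+|\logit|$.

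\paragraph{Lower bound.}
Take $X=(0,1)\times\R^p$, $f(u,y)=u$ and $\theta=0$, with $u$ and $y$
independent. If $u$ is uniform and $y\sim\NN(\theta,\Id)$, then $G=0$ and
$\E\norm\hG^2=pN^{-2}\sum a_i^2\geq cp/N$ for large $N$.

Next let $u$ have density proportional to $\exp(\theta_1(w_N-w)(u))$, and let
$y\sim\NN((0,\theta_2,\dots,\theta_p),\Id)$. By \eqref{eq:bias}, the squared
norm of the bias is the variance of $w_N-w$ on $(0,1)$. Differentiating the
binomial weights gives
\[
|w_N'(u)|=\frac{|\E[a_{1+K}(K-(N-1)u)]|}{u(1-u)}\leq B_N\sqrt{\frac{N}{u(1-u)}} .
\]
Let $w$ jump by $j$ at $q$. For small $c$, the polynomial $w_N$ varies by at
most $j/2$ on $[q-c/\sqrt N,q+c/\sqrt N]$. The values of $w_N-w$ on the two
halves of this interval thus differ by at least $j/2$, so its variance is at
least $c'/\sqrt N$. The worse of the two examples gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:stab} (Lipschitz Continuity on Average)}
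\label{pf:stab}

We begin with local estimates. We use the notation \eqref{eq:ball}, and
$\norm\cdot_2$ is the norm of $L^2(\dd x\,\dd\xi)$ when applied to functions of
$z$. Derivatives in $\theta$ are measured with $|\cdot|$.

\begin{lem}\label{lem:local}
In a regular family the following hold on $\B$.
\begin{itemize}
\item[(i)] $\frac12|v|\leq\norm v_\theta\leq2|v|$ for all $v$.
\item[(ii)] $\E_\theta[\phi g_\theta]=K_\theta(\phi\psi_\theta)$, where the
linear map $K_\theta:L^2\to\R^p$ has norm at most $C$, and is $C^1$ in $\theta$
with derivative bounded by $CL$.
\item[(iii)] For a fixed function $|\phi|\leq1$, the map
$\theta\mapsto\E_\theta\phi$ is $C^2$, with first and second derivatives bounded
by $C$ and $CL$. Its natural gradient is $\E_\theta[\phi g_\theta]$, which is
$CL$-Lipschitz.
\item[(iv)] If $|w|\leq1$ and $\eta,\theta\in\B$, then
$\E_\theta|w(U_\eta)-w(U_\theta)|\leq C|\eta-\theta|$ and
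\[
\big|G(\eta)-G(\theta)-\E_\theta[(w(U_\eta)-w(U_\theta))g_\theta]\big|
\leq CL|\eta-\theta| .
\]
In particular $G$ is continuous.
\end{itemize}
\end{lem}

\begin{proof}
Let $J_\theta v=2\partial_v\psi_\theta$, so that
$\norm{J_\theta v}_2=\norm v_\theta$. Along $\theta=\theta_0+tu$, with
$0\leq t\leq1$ and $0<|u|\leq1/(8L)$, assumption \eqref{eq:reg} gives
$|\frac{\dd}{\dd t}\norm v_\theta|\leq2L\norm u_\theta\norm v_\theta$. Taking
$v=u$ yields $1/\norm u_\theta\geq6L$. Then
$|\frac{\dd}{\dd t}\ln\norm v_\theta|\leq1/3$ for all $v\neq0$, which proves (i).

In a basis orthonormal for $|\cdot|$, the maps $J_\theta$ and
$I(\theta)^{-1}=(J_\theta^*J_\theta)^{-1}$ are thus bounded by $C$, and the
derivative of $J_\theta$ is bounded by $CL$. This gives (ii) with
$K_\theta=I(\theta)^{-1}J_\theta^*$. For (iii), differentiate
$\E_\theta\phi=\langle\phi\psi_\theta,\psi_\theta\rangle$ twice and use (ii).

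Applying (iii) to $\phi=\1_{V_z}$ gives $|U_\eta-U_\theta|\leq C|\eta-\theta|$
everywhere. The first bound in (iv) then follows from \eqref{eq:shift}. The
second is (iii) with $\phi=w(U_\eta)$. Continuity follows from
\eqref{eq:bessel}.
\end{proof}

\subsubsection{Truncation Schemes}

Let $A_\theta=\{U_\theta\leq q\}$. Since $\E_\theta g_\theta=0$, we have
$G(\theta)=j\,\E_\theta[\1_{A_\theta}g_\theta]$, where $j\leq2$ is the jump of
$w$. The case $j=0$ is trivial. Otherwise, after rescaling time by $j$, we may
assume $w(u)=\1_{u\leq q}$ and $\tau\leq1/L$. Let
$\eps=\sup_s|\eta^s-\theta^s|$, which we may assume positive, and set
\begin{gather*}
\gamma_s=\norm{G(\theta^s)}_{\theta^s},\qquad
\Gamma_s=\int_0^s\gamma_t^2\,\dd t,\\
S_s=A_{\eta^s}\triangle A_{\theta^s},\qquad
\mu_s=P_{\theta^s}(S_s),\qquad
e_s=(\1_{A_{\eta^s}}-\1_{A_{\theta^s}})\,\psi_{\theta^s}.
\end{gather*}
The function $e_s$ vanishes outside $S_s$ and satisfies
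$\norm{e_s}_2^2=\mu_s$. The map $s\mapsto e_s$ is piecewise continuous in $L^2$.
By Lemma~\ref{lem:local},
\begin{equation}\label{eq:reduce}
|G(\eta^s)-G(\theta^s)-K_{\theta^s}e_s|\leq CL\eps .
\end{equation}

\paragraph{Step 1: the size of $S_s$.}
The sets $A_{\eta^s}$ and $A_{\theta^s}$ are nested, and
$P_{\theta^s}(A_{\theta^s})=P_{\eta^s}(A_{\eta^s})=q$. So
\[
\mu_s=|P_{\theta^s}(A_{\eta^s})-q|
=|P_{\theta^s}(A_{\eta^s})-P_{\eta^s}(A_{\eta^s})| .
\]
By \eqref{eq:bessel}, the natural gradient of $\theta\mapsto P_\theta(A_{\eta^s})$
at $\theta^s$ is within $\sqrt{\mu_s}$ of $G(\theta^s)$. Taylor's formula gives
$\mu_s\leq2\eps(\gamma_s+\sqrt{\mu_s})+CL\eps^2$. Since
$2\eps\sqrt{\mu_s}\leq\mu_s/2+2\eps^2$, we get
\begin{equation}\label{eq:mass}
\mu_s\leq4\eps\gamma_s+CL\eps^2 .
\end{equation}
Moreover, if $z\in S_s$ then $V_z$ lies between the two nested sets. Therefore
\begin{equation}\label{eq:near}
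|U_{\theta^s}(z)-q|\leq\mu_s\qquad\text{for all }z\in S_s .
\end{equation}

\paragraph{Step 2: the motion of the threshold.}
Fix $z$ and let $y(s)=U_{\theta^s}(z)-q=P_{\theta^s}(V_z)-q$, a $C^1$ function.
By nestedness, $P_{\theta^s}(V_z\triangle A_{\theta^s})=|y(s)|$. So
\eqref{eq:bessel} gives
\[
y'(s)=\big\langle\E_{\theta^s}[\1_{V_z}g_{\theta^s}],G(\theta^s)\big\rangle_{\theta^s}
\geq\gamma_s^2-\gamma_s\sqrt{|y(s)|}\geq\tfrac12\big(\gamma_s^2-|y(s)|\big).
\]
Let $Y(s)=e^{s/2}y(s)$ where $y(s)\geq0$, and $Y(s)=e^{(1-s)/2}y(s)$ where
$y(s)<0$. This is a Lipschitz function on $[0,\tau]\subset[0,1]$. Where
$y\neq0$, the last display gives $Y'\geq\gamma^2/2$. Almost everywhere on
$\{y=0\}$ we have $y'=Y'=0$, hence $\gamma=0$, and the same inequality holds.
Integrating,
\[
|\Gamma_s-\Gamma_{s'}|\leq2\sqrt e\,\big(|y(s)|+|y(s')|\big).
\]
Taking $z\in S_s\cap S_{s'}$ and using \eqref{eq:near}, we conclude that
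\begin{equation}\label{eq:overlap}
\langle e_s,e_{s'}\rangle\neq0\quad\Longrightarrow\quad
|\Gamma_s-\Gamma_{s'}|\leq4(\mu_s+\mu_{s'}).
\end{equation}

\paragraph{Step 3: almost orthogonality.}
Fix $t\leq\tau$ and let $F=\{s\leq t:\gamma_s>L\eps\}$. For $s\in[0,t]\setminus F$,
\eqref{eq:mass} gives $\norm{e_s}_2\leq C\sqrt L\,\eps$. For $s\in F$ it gives
$\mu_s\leq\kappa\gamma_s$, with $\kappa=C\eps$.

Let $s,s'\in F$ with $\gamma_{s'}\leq\gamma_s$. Then
$|\langle e_s,e_{s'}\rangle|\leq\kappa\sqrt{\gamma_s\gamma_{s'}}$. By
\eqref{eq:overlap}, this product vanishes unless
$\gamma_s\geq|\Gamma_s-\Gamma_{s'}|/(8\kappa)$. Writing
$\sqrt{\gamma_s}=\gamma_s^2\,\gamma_s^{-3/2}$, we obtain
\[
|\langle e_s,e_{s'}\rangle|\leq\kappa\sqrt{\gamma_{s'}}\;\gamma_s^2\,
\max\Big(\gamma_{s'},\frac{|\Gamma_s-\Gamma_{s'}|}{8\kappa}\Big)^{-3/2}.
\]
Since $\gamma_s^2\,\dd s=\dd\Gamma_s$, the integral of the right-hand side over
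$s$ is at most
\[
\kappa\sqrt{\gamma_{s'}}\int_\R
\max\Big(\gamma_{s'},\frac{|x|}{8\kappa}\Big)^{-3/2}\dd x=48\kappa^2 .
\]
Integrating over $s'$, and doubling to account for the pairs with
$\gamma_{s'}>\gamma_s$, gives $\norm{\int_Fe_s\,\dd s}_2^2\leq96\kappa^2\tau$.
Since $L\tau\leq1$, the function $E_t=\int_0^te_s\,\dd s$ therefore satisfies
\[
\norm{E_t}_2\leq C\eps(\sqrt\tau+\sqrt L\,\tau)\leq C\eps\sqrt\tau
\qquad\text{for all }t\leq\tau .
\]

\paragraph{Step 4: conclusion.}
Integrate by parts:
\[
\int_0^\tau K_{\theta^s}e_s\,\dd s
=K_{\theta^\tau}E_\tau-\int_0^\tau\Big(\frac{\dd}{\dd s}K_{\theta^s}\Big)E_s\,\dd s .
\]
Since $|G|\leq C$, the derivative of $K_{\theta^s}$ is at most $CL$. So the
right-hand side has norm at most $C\eps\sqrt\tau$. By \eqref{eq:reduce} the
remaining error is at most $CL\tau\eps\leq C\sqrt{L\tau}\,\eps$. \qed

\subsubsection{Logit-Lipschitz Schemes}

Here $G$ is $CL$-Lipschitz on $\B$, which implies the claim. To see this, write
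$G(\theta)=K_\theta\Phi_\theta$ with $\Phi_\theta=w(U_\theta)\psi_\theta$. We
have $\norm{\Phi_\theta}_2=\norm w_2\leq\norm w_4\leq C$. By
Lemma~\ref{lem:local}(ii), it suffices to show that $\Phi$ is $CL$-Lipschitz
with values in $L^2$.

Fix $\theta$ and $v$, and let
$H(u)=\E_\theta[\1_{U_\theta\leq u}\,\partial_v\ln P_\theta]$. Then
$\partial_vU_\theta(z)=\partial_vP_\theta(V_z)=H(U_\theta(z))$. Also
$H(0)=H(1)=0$, and $H'(u)$ is the conditional expectation of
$\partial_v\ln P_\theta$ given $U_\theta=u$, so $\norm{H'}_2\leq\norm v_\theta$.
Hardy's inequality $\norm{H(u)/u}_2\leq2\norm{H'}_2$
\citep[Theorem~327]{hlp}, used at both endpoints, gives
\[
\Big\|\frac{H(u)}{u(1-u)}\Big\|_2\leq4\norm v_\theta .
\]
The set $\{0<U_\theta<1\}$ has full measure and does not depend on $\theta$,
because the densities are positive. For $z$ in this set, $\Phi_\theta(z)$ is
absolutely continuous along any segment of direction $v$, with derivative at
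most
\[
\Big(\frac{|H(U_\theta)|}{U_\theta(1-U_\theta)}
+\frac12|w(U_\theta)|\,|\partial_v\ln P_\theta|\Big)\psi_\theta
\]
in absolute value. By \eqref{eq:reg}, this function has $L^2$ norm at most
$(4+\frac12L\norm w_4)\norm v_\theta$. Integrating along the segment ends the
proof. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:neg}(c) (Consistency of Trajectories)}
\label{pf:main}

\paragraph{Existence and uniqueness.}
In all cases $G$ is continuous, so solutions exist by Peano's theorem. By
\eqref{eq:bessel} we have $\norm{G(\theta)}_\theta\leq\norm w_2\leq C$. A
solution starting at the center of $\B$ therefore stays in $\B$ for a time
$c/L$. For Gaussians $L=6$ everywhere, so solutions are global.

Under the assumptions of Theorem~\ref{thm:main}, let $\eps$ be the largest
distance on $[0,c/L]$ between two solutions with the same initial point.
Proposition~\ref{prop:stab} gives $\eps\leq\eps/2$ if $c$ is small. This proves
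local, hence global, uniqueness.

For Gaussians and any $|w|\leq1$, Lemma~\ref{lem:local}(iv) and \eqref{eq:gauss}
give
\begin{equation}\label{eq:loglip}
|G(\eta)-G(\theta)|\leq C\lambda\big(|\eta-\theta|+e^{-\lambda}\big)
\qquad(\eta,\theta\in\B,\ \lambda\geq2).
\end{equation}
The choice $\lambda=2-\ln|\eta-\theta|$ shows that $G$ is log-Lipschitz, and
Osgood's criterion gives uniqueness.

\paragraph{Propagation of errors.}
The next lemma follows the usual pattern of stochastic approximation, with
Proposition~\ref{prop:stab} or \eqref{eq:loglip} in place of a Lipschitz bound.

\begin{lem}\label{lem:prop}
Let $(\theta^t)_{t\leq T}$ solve \eqref{eq:flow} in a regular family, with
regularity constant $L$ at each point. Let $\hth_0=\theta^0$ and
$\hth_{k+1}=\hth_k+\dt\,(G(\hth_k)+Z_k)$. Assume that whenever $d_k\leq1/L$, and
conditionally on the past, $\norm{\E Z_k}_{\hth_k}\leq b$ and
$\E\norm{Z_k}_{\hth_k}^2\leq\sigma^2$. Put
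$\mathcal E=\dt^2+b^2+\dt\,\sigma^2$.
\begin{itemize}
\item[(i)] For truncation schemes and logit-Lipschitz schemes,
$\E D_T^2\leq e^{CL(T+1)}\mathcal E$.
\item[(ii)] For the Gaussian family with $L=6$ and any $|w|\leq1$,
$\E D_T^2\leq C\mathcal E^{\exp(-C(T+1))}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\tau=c/L$ with $c$ a small absolute constant. We may assume $\dt\leq\tau$
and $\mathcal E\leq1$, since otherwise both bounds exceed $1$. Let $\nu$ be the
first $k$ with $d_k>\tau$, or $\lfloor T/\dt\rfloor$ if there is none. The
iterates before time $\nu$ belong to $\Theta$, and
\begin{equation}\label{eq:stop}
D_T\leq\tau^{-1}\max_{k\leq\nu}d_k .
\end{equation}
Split the $\lfloor T/\dt\rfloor$ steps into $M\leq2T/\tau+1$ consecutive
deterministic blocks, each of duration at most $\tau$.

Consider a block starting at an index $k_0<\nu$, and use the notation
\eqref{eq:ball} with center $\theta^{k_0\dt}$. If $c$ is small, then during this
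block the flow and the iterates $\hth_k$ with $k<\nu$ lie in $\B$. Let
$\eta^s=\hth_{\lfloor s/\dt\rfloor}$ and $x_k=|\hth_k-\theta^{k\dt}|$. Then
$|\eta^s-\theta^s|\leq x_{\lfloor s/\dt\rfloor}+C\dt$. For $k\leq\nu$ in the
block, including its endpoint,
\begin{equation}\label{eq:decomp}
x_k\leq d_{k_0}+\Big|\int_{k_0\dt}^{k\dt}\big(G(\eta^s)-G(\theta^s)\big)\dd s\Big|
+\Big|\dt\sum_{k_0\leq i<k}\1_{i<\nu}Z_i\Big| .
\end{equation}
Let $\zeta$ be the maximum of the last term over all blocks and all $k$ in them,
and let $\omega=\dt+\zeta$. Split $\1_{i<\nu}Z_i$ into its conditional mean and a
martingale increment. Doob's inequality in each block, whose norm is
deterministic, gives
\begin{equation}\label{eq:omega}
\E\omega^2\leq CM\mathcal E .
\end{equation}

(i) Let $x$ be the maximum of $x_k$ over $k\leq\nu$ in the block. For small $c$,
Proposition~\ref{prop:stab} and \eqref{eq:decomp} give
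$x\leq d_{k_0}+\frac12(x+C\dt)+\zeta$. So $d_k\leq2x\leq4d_{k_0}+C\omega$ for
these $k$. By induction over the blocks, $\max_{k\leq\nu}d_k\leq C4^M\omega$. We
conclude with \eqref{eq:stop} and \eqref{eq:omega}.

(ii) Suppose first that $\omega\leq1/2$, so that $y=d_{k_0}+\omega\leq1$. For
$\lambda\geq2$, put $x'_k=x_k+\dt+e^{-\lambda}$. By \eqref{eq:decomp} and
\eqref{eq:loglip},
\[
x'_k\leq y+e^{-\lambda}+C\lambda\,\dt\sum_{k_0\leq i<k}x'_i,
\qquad\text{hence}\qquad x'_k\leq(y+e^{-\lambda})e^{C\lambda\tau}.
\]
This holds pathwise for all $\lambda\geq2$. Take $\lambda=2-\ln y$, with $c$
small enough that $C\tau\leq1/2$. We get
$d_k+\omega\leq C\sqrt{d_{k_0}+\omega}$ for $k\leq\nu$ in the block. By
induction and \eqref{eq:stop}, $D_T\leq C\omega^{2^{-M}}$. This bound is trivial
when $\omega>1/2$. By Jensen's inequality and \eqref{eq:omega},
$\E D_T^2\leq C(CM\mathcal E)^{2^{-M}}\leq C\mathcal E^{2^{-M}}$.
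\end{proof}

\paragraph{End of the proof.}
We apply the lemma with $Z_k=\hG(\hth_k)-G(\hth_k)$. By Theorem~\ref{thm:step}
we may take $\sigma=\rho_N+7B_N\sqrt{p/N}$. In all cases $\rho_N^4\leq C/N$, and
$2\dt\,\rho_N^2\leq\dt^2+\rho_N^4$. Therefore
\[
\mathcal E\leq C\Big(\dt^2+b^2+\frac1N+B_N^2\,\frac{p\,\dt}N\Big).
\]
It remains to bound the bias \eqref{eq:bias}. For logit-Lipschitz schemes, take
$b=\rho_N\leq C\sqrt{\ln N/N}$. If $|w|\leq1$, then H\"older's inequality,
\eqref{eq:reg} and \eqref{eq:L1} allow
$b=L\norm{w_N-w}_{4/3}\leq2LN^{-3/8}$. For Gaussians and $|w|\leq1$,
\eqref{eq:gauss} with $\lambda=2+\ln N$ and \eqref{eq:L1} allow
$b=C\ln N/\sqrt N$. This proves both statements. \qed

\subsection{Proof of Theorem~\ref{thm:neg}(a,b) and Proposition~\ref{prop:sharp} (Lower Bounds)}
\label{pf:neg}

The three results use one construction. We build a stationary point of the flow
at which the points with the largest score are ranked just after the threshold.

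Let $(P_s)$ be a regular one-parameter family defined near $s=0$. Assume that
under $P_0$ the score $h=\partial_s\ln P_s|_{s=0}$ has an atomless law, is
bounded below, and is unbounded above. Define
\[
r(x)=P_0\big(h\geq h(x)\big),\qquad \Lambda(a)=\E_0[h\,\1_{r\leq a}].
\]
The variable $r$ is uniform under $P_0$, and $h$ is bounded on $\{r>a\}$ for each
$a>0$. The function $\Lambda$ is concave, vanishes at $0$, increases near $0$,
and satisfies $\Lambda(a)/a\to\infty$ as $a\to0$. Given $f$, we write $U=U_0$
and $H(u)=\E_0[h\,\1_{U\leq u}]$. Constants may now depend on this family and on
$w$.

By Lemma~\ref{lem:local}(iii), uniformly in $z$ and in $|\phi|\leq1$,
\begin{equation}\label{eq:expand}
U_s=U+sH(U)+O(s^2),\qquad
I(s)\,\E_s[\phi\,g_s]=\E_0[\phi\,h]+O(s).
\end{equation}

\begin{lem}\label{lem:constr}
Let $w$ be as in Theorem~\ref{thm:neg}, with a jump at $q$, or let
$w(u)=\1_{u\leq q}$. There are $\beta>0$ and a measurable $f:X\to(0,1)$,
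depending on $x$ only through $h(x)$, such that
\[
h>0\ \text{ and }\ f=U=q+r\ \text{ on }\{r\leq\beta\},\qquad \E_0[w(U)h]=0 .
\]
Moreover $H(q)=-\beta$ in the first case and $H(q)=0$ in the second.
\end{lem}

\begin{proof}
In the first case, $w$ is non-constant on one of the intervals $(0,q)$ and
$(q,1)$. Cut that interval into two parts; by monotonicity, $w$ has different
averages on them. This gives three consecutive intervals $I_1,I_2,I_3$. For
small $\beta$, let $I_i^\beta=I_i\setminus[q,q+\beta]$, and let $\bar w_i$ be
the average of $w$ on $I_i^\beta$. Consider the linear system
\[
\sum_iy_i=-\Lambda(\beta),\qquad
\sum_i\bar w_iy_i=-\E_0[w(q+r)\,h\,\1_{r\leq\beta}],\qquad
\sum_{i:\,I_i\subset(0,q)}y_i=-\beta .
\]
At $\beta=0$ its determinant is, up to sign, the difference of the two averages
just mentioned. So for small $\beta$ it has a solution, which tends to $0$ with
$\beta$. In the second case use only $I_1=(0,q)$ and $I_2=(q,1)$, with $y_1=0$
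and $y_2=-\Lambda(\beta)$. The first two equations then hold as well.

Let $k$ be a bounded function of $h$ that vanishes on $\{r\leq1/2\}$, with
$\E_0k=0$ and $\E_0[kh]=1$. A multiple of the centered restriction of $h$ to
$\{r>1/2\}$ will do. Put $\pi_i=|I_i^\beta|/(1-\beta)$ and define
\[
\phi_i=\pi_i+\big(y_i+\pi_i\Lambda(\beta)\big)k\qquad\text{on }\{r>\beta\}.
\]
For small $\beta$ these functions are non-negative. They sum to $1$, and
$\E_0[\phi_i\1_{r>\beta}]=|I_i^\beta|$ and $\E_0[\phi_ih\1_{r>\beta}]=y_i$.

We now use the theorem of \citet{dww}. Given finitely many finite atomless
measures and finitely many non-negative measurable functions $\phi_i$ with sum
$1$, it provides a measurable partition $(X_i)$ such that $\1_{X_i}$ and $\phi_i$
have the same integral under each of the measures. Apply it to $P_0$ and
$(h-\inf h)P_0$ on $\{r>\beta\}$, with the $\sigma$-field generated by $h$. We
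get a partition of $\{r>\beta\}$ with $P_0(X_i)=|I_i^\beta|$ and
$\E_0[h\1_{X_i}]=y_i$.

Let $f=q+r$ on $\{r\leq\beta\}$, and let $f$ equal the midpoint of $I_i^\beta$
on $X_i$. Then $U=q+r$ on $\{r\leq\beta\}$, and given $x\in X_i$ the level $U$ is
uniform on $I_i^\beta$. The equations for the $y_i$ give the stated values of
$\E_0[w(U)h]$ and $H(q)$. Finally $h>0$ on $\{r\leq\beta\}$ as soon as
$\beta<P_0(h\geq0)$.
\end{proof}

\begin{lem}\label{lem:drift}
Let $w$ be as in Theorem~\ref{thm:neg} and $f$ as in Lemma~\ref{lem:constr}. For
$\alpha\geq0$, let $f_\alpha=-1$ on $\{r\leq\alpha\}$ and $f_\alpha=f$ elsewhere.
Let $G_\alpha$ be the IGO field of $f_\alpha$. Then $G_0(0)=0$, and there is
$s_0\in(0,1/6)$ such that
\[
G_\alpha(s)\geq c\,\Lambda(s+\alpha)\qquad\text{for all }s,\alpha\in[0,s_0].
\]
\end{lem}

\begin{proof}
Let $U_s^\alpha$ be the level for $f_\alpha$ under $P_s$, and let $j>0$ be the
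jump of $w$ at $q$. Since $\E_0[w(U)h]=0$, we have $G_0(0)=0$, and
\eqref{eq:expand} gives
\[
I(s)G_\alpha(s)=\E_0\big[(w(U_s^\alpha)-w(U))\,h\big]+O(s).
\]
Fix $\beta'\in(0,\beta]$ with $\Lambda(\beta')\leq\beta/2$. On $\{r\leq\beta'\}$
we have $H(U)=-\beta+\Lambda(r)\leq-\beta/2$. So for small $s\geq0$,
\eqref{eq:expand} gives $U_s\leq q+r-\beta s/4$ on this set. Also
$P_s(r\leq\alpha)\leq\alpha+Cs$. For small $s$ and $\alpha$, we split the
expectation into three parts.
\begin{itemize}
\item On $\{r>\beta'\}$, the score $h$ is bounded and
$|U_s^\alpha-U|\leq C(s+\alpha)$. By \eqref{eq:shift} this part is
$O(s+\alpha)$.
\item On $\{\alpha<r\leq\beta'\}$ we have $U_s^\alpha=U_s\leq U$, because the
modified points were already ranked lower. The integrand is non-negative. It is
at least $jh$ when $r<\beta s/4$, since then $U_s<q<U$.
\item On $\{r\leq\alpha\}$ we have $U_s^\alpha\leq\alpha+Cs<q<U$, so the
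integrand is at least $jh$.
\end{itemize}
Using the concavity of $\Lambda$, we obtain
\[
I(s)G_\alpha(s)\geq j\Lambda\big(\max(\alpha,\beta s/4)\big)-C(s+\alpha)
\geq\frac{j\beta}8\Lambda(s+\alpha)-C(s+\alpha).
\]
The claim follows because $\Lambda(a)/a\to\infty$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:neg}(a).}
On $X=(0,1)$, let $h(x)=x^{-1/5}-5/4$, and let $P_s(x)$ be proportional to
$(2+\sin(sh(x)))^2$. The function $h$ is centered and belongs to $L^4$. By
dominated convergence the family is regular near $0$, and its score at $0$ is
$h$. Here $\Lambda(a)=\frac54(a^{4/5}-a)$. By Lemma~\ref{lem:drift}, $G_0(0)=0$
and $G_0(s)\geq cs^{4/5}$ for small $s\geq0$. So both the constant $0$ and the
inverse of $s\mapsto\int_0^s\dd u/G_0(u)$ solve \eqref{eq:flow}. \qed

\paragraph{Reduction of the Gaussian family to one parameter.}
Take $P_s=\NN(0,\mathrm{diag}(1+s,1,\dots,1))$. Then $h=(x_1^2-1)/2$, and the
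Gaussian tail estimate gives $\Lambda(a)\geq\frac12a\ln(1/a)$ for small $a$. The
functions $f$ and $f_\alpha$ are even functions of $x_1$ alone. In the full
Gaussian family,
\[
g_\theta(x)=\big(x-m,\ (x-m)(x-m)^{\mathsf T}-\Sigma\big).
\]
So at $P_s$, for any selection scheme, only the $\Sigma_{11}$ component of the
field can be non-zero, and it equals the field of the family $(P_s)$. By
uniqueness, the Gaussian flow started at $P_0$ is the flow of $(P_s)$. No
constant below depends on $d$.

\paragraph{Proof of Theorem~\ref{thm:neg}(b).}
For $f$ the flow is constant. For $f_\alpha$, Lemma~\ref{lem:drift} gives a
constant $c_1>0$ such that
\[
\frac{\dd}{\dd t}\ln\ln\frac1{s^t+\alpha}\leq-c_1
\qquad\text{as long as }s^t\leq s_0 .
\]
The double logarithm is positive in this range, since $2s_0<1/e$. Choose
$\alpha=\exp(-e^{c_1(T-1)})$, which is at most $s_0$ for large $T$. Then $s^t$
reaches $s_0$ before time $T-1$. It stays at least $s_0$ afterwards, because
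$G_\alpha(s_0)>0$.

Let $\mathcal U=\{\theta:\norm{\theta-\theta^0}_{\theta^0}\leq\eps_0\}$. On
$\mathcal U$ we have $|m_1|\leq\eps_0$ and $|\Sigma_{11}-1|\leq\sqrt2\eps_0$. If
$\eps_0$ is small, two things follow. First, for $s\geq s_0$, the distance from
$P_s$ to $\mathcal U$ in the Fisher norm at $P_s$ is at least
$(s-\sqrt2\eps_0)/(\sqrt2(1+s))>\eps_0$. Second, for $\theta\in\mathcal U$, the
density of the law of $x_1$ with respect to $\NN(0,1)$ has $L^2$ norm at most
$2$. By the Cauchy--Schwarz inequality, $P_\theta(r\leq\alpha)\leq2\sqrt\alpha$.

Run the algorithm on $f$ and on $f_\alpha$ with the same random numbers. The two
runs agree until a sample falls in $\{r\leq\alpha\}$. By assumption, the run on
$f$ stays in $\mathcal U$ up to time $T$ with probability at least $3/4$. The
probability that it draws a sample in $\{r\leq\alpha\}$ while in $\mathcal U$ is
at most $2\sqrt\alpha\,NT/\dt$. If it stays in $\mathcal U$ and draws no such
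sample, the run on $f_\alpha$ also stays in $\mathcal U$. Since $\dt\leq1$, that
run then has $D_T>\eps_0$. Applying the assumption to $f_\alpha$ gives
$\frac34-2\sqrt\alpha\,NT/\dt\leq\frac14$, that is,
\[
NT/\dt\geq\tfrac14\exp\big(\tfrac12e^{c_1(T-1)}\big).
\]
For large $T$ this is at least $\exp(e^{c_1T/2})$. \qed

\paragraph{Proof of Proposition~\ref{prop:sharp}.}
Take $f$ from the second case of Lemma~\ref{lem:constr}. The IGO flow is then
constant. By \eqref{eq:bias}, the mean update $G^{(N)}=\E\hG$ is the IGO field
of the scheme $w_N$, which is a multiple of a logit-Lipschitz scheme. Fix $N$
and apply Lemma~\ref{lem:prop}(i) to this scheme, with $b=0$ and time rescaled.
As $\dt\to0$, the algorithm converges in probability, uniformly on $[0,1]$, to
the solution $s^t$ of $\dot s=G^{(N)}(s)$ with $s^0=0$. So it suffices to show
that $s^1\geq c\ln N/\sqrt N$.

Let $0\leq s\leq N^{-1/4}$. By \eqref{eq:expand}, uniformly in $N$,
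\[
I(s)G^{(N)}(s)=\E_0\big[(w_N(U_s)-w(U))\,h\big]+O(s).
\]
On $\{r>\beta\}$ the score is bounded. By \eqref{eq:shift} applied to $w_N$, and
by \eqref{eq:L1}, this set contributes $O(s+N^{-1/2})$. On $\{r\leq\beta\}$ we
have $w(U)=0$, so the integrand is non-negative. On $\{r\leq N^{-1/2}\}$ we have
$H(U)=\Lambda(r)\leq C\sqrt r$, hence $U_s\leq q+CN^{-1/2}$ by
\eqref{eq:expand}. By the central limit theorem for the binomial law,
$w_N(q+CN^{-1/2})$ has a positive limit. So for large $N$,
\[
I(s)G^{(N)}(s)\geq c\,\Lambda(N^{-1/2})-C(s+N^{-1/2}).
\]
Since $\Lambda(N^{-1/2})\geq\ln N/(4\sqrt N)$, there is $c_2>0$ such that, for
large $N$, we have $G^{(N)}(s)\geq c_2\ln N/\sqrt N$ whenever
$0\leq s\leq c_2\ln N/\sqrt N$. Hence $s^1\geq c_2\ln N/\sqrt N$. \qed

\paragraph{Remark.}
For $w(u)=\1_{u\leq q}$, choose instead $y_1=-\beta$ and
$y_2=\beta-\Lambda(\beta)$ in the proof of Lemma~\ref{lem:constr}. The
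computation in Lemma~\ref{lem:drift} with $\alpha=0$ then gives
$G(s)-G(0)\geq c\Lambda(s)$ for small $s>0$. So even for Gaussians with
truncation the field need not be Lipschitz, and the time integral in
Proposition~\ref{prop:stab} cannot be dropped.

\end{document}
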